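# Uniform Stability and Second Order Accuracy of Discretizations for a Class of Heterogeneous Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The paper studies optimal control problems for parameterized differential equations coupled by integrals over the parameter space. The data are smooth and the control set is convex and compact. The problem is discretized by a Runge–Kutta scheme with positive weights and the trapezoidal rule. We prove that strong metric regularity of the optimality system at a continuous extremal passes to the discrete systems, uniformly for all fine meshes. If, moreover, the projection onto the control set is locally a difference of convex functions, as it is for every semialgebraic set, then Heun's scheme and similar ones have second order accuracy in the uniform norm. For polyhedral control sets, and for sets given by smooth convex inequalities with independent active gradients, metric regularity suffices in place of strong metric regularity. Neither coercivity nor any differentiability of the control is assumed.

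**Keywords:** optimal control, distributed systems, metric regularity, Runge–Kutta methods, error estimates

## 1 Introduction

We consider the heterogeneous control system

$$\dot x(t,p)=f(p,x(t,p),y(t,p),u(t,p)),\qquad x(0,p)=x_0(p),\tag{1}$$

$$y(t,p)=\int_P g(p,q,x(t,q),u(t,q))\,dq,\tag{2}$$

where $(t,p)\in D:=[0,T]\times P$, $P=[0,\Pi]$, $x\in\mathbf R^n$, $y\in\mathbf R^m$ and $u\in\mathbf R^r$. The problem is

$$\min\Big\{\int_P l(x(T,p))\,dp+\int_0^T\!\!\int_P L(p,x,y,u)\,dp\,dt\Big\},\qquad u(t,p)\in U.\tag{3}$$

Veliov [16, Theorem 1] analyzed the Euler discretization of (1)–(3), with step $h$ in time and $\tau$ in the parameter. He assumed metric regularity of the optimality system at an extremal. For a computed solution with residual $\tilde\rho$ that lies near this extremal, he obtained the error bound $C(h+\tau+\tilde\rho)$. Existence of such discrete solutions is not asserted. Two questions are left open in [16, Sections 1 and 7]:

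- Does strong metric regularity of the original problem imply the same property for the discrete problems, uniformly in the mesh?
- Can second order accuracy be obtained from the regularity assumption alone?

For ODE problems, first order estimates based on regularity or subregularity are given in [6, 2]. The closest second order result is that of Dontchev, Hager and Veliov [3]. It concerns ODE problems and assumes both coercivity and bounded variation of the derivative of the optimal control.

We work at a continuous extremal, with data having one more derivative than in [16]. The first question is answered affirmatively for every convex compact $U$. In particular, discrete solutions exist and are locally unique. For Heun's scheme, among others, we then prove the bound

$$C(h^2+\tau^2+\tilde\rho),$$

with no relation required between $h$ and $\tau$. It holds at the nodes and, after an interpolation, in the norm used in [16]. Metric regularity suffices for this bound if $U$ is a polyhedron or is given by smooth convex inequalities with independent active gradients. Strong metric regularity suffices whenever the projection onto $U$ is locally a difference of convex functions, which includes all semialgebraic $U$.

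The proof has two main points. First, the discrete system is, up to a small perturbation, the restriction of the continuous one to functions invariant under a group of rearrangements of $D$. Second, the bounded variation assumed in [3] is, for the above sets, a consequence of strong regularity, in both variables.

Section 2 describes the control sets. Section 3 contains the assumptions and the optimality system, and Section 4 the numerical procedure. The main theorem is proved in Section 5. Section 6 treats semialgebraic sets, and Section 7 discusses the scope of the result.

## 2 Examples of control sets

A function on an open subset of a Euclidean space is called *DC* if it is locally a difference of two convex functions. A mapping is DC if its components are. We use three known facts:

- Mappings with locally Lipschitz derivative are DC.
- Compositions of DC mappings are DC [10].
- The inverse of a bi-Lipschitz DC mapping between open subsets of $\mathbf R^k$ is DC [17, Theorem 5.2].

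We also need the mixing lemma of Veselý and Zajíček [17] in the following form. Notice that finitely many differences of convex functions can always be written with a common subtrahend.

**Lemma 1** *Let $\psi,\phi,\phi_1,\dots,\phi_k$ be continuous on a convex set, and let $\phi$ and the $\phi_i$ be convex. If at each point $\psi$ equals one of the functions $\phi_i-\phi$, then $\psi+\phi+\sum_{i<j}\max(\phi_i,\phi_j)$ is convex.*

**Proof.** Restrict to a segment and fix an interior point $t$. By continuity, for every small $\delta>0$ there are $i,j$ such that $\psi+\phi=\phi_i$ at $t$ and $t+\delta$, and $\psi+\phi=\phi_j$ at $t$ and $t-\delta$. If $i\ne j$, then $\psi+\phi+\max(\phi_i,\phi_j)\ge\phi_i+\phi_j$ at $t\pm\delta$, with equality at $t$. Whether or not $i=j$, the symmetric second difference at $t$ of the function in the statement is therefore nonnegative. A continuous function with this property is convex. Q.E.D.

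A closed convex set $Y$ is *$C^2$-cone reducible* [1, Definition 3.135] if near each $a\in Y$ it is the preimage of a pointed closed convex cone under a $C^2$ submersion vanishing at $a$. Cartesian products preserve this property. The following theorem is due to Dontchev and Rockafellar [4] for polyhedra and to Ma and Sun [14] in general. The regularity notions are recalled in Section 3.

**Theorem A** *Let $Y\subset\mathbf R^k$ be $C^2$-cone reducible and let $\varphi:\mathbf R^k\to\mathbf R^k$ be $C^1$. If $\varphi+N_Y$ is metrically regular at a point of its graph, then it is strongly metrically regular there.*

Here $N_Y$ is the normal cone mapping. The following sets $U$ are $C^2$-cone reducible, and the metric projection $\pi_U$ is DC by Lemma 1.

(a) *Polyhedra*, since $\pi_U$ is piecewise affine. The prevention control in the epidemiological model of [16, Section 2] takes values in an interval and is of this type.

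(b) *Sets given by finitely many inequalities* $\varphi_i(u)\le0$, where the $\varphi_i$ are convex with locally Lipschitz second derivatives and the active gradients are linearly independent. Apply the implicit function theorem to the Kuhn–Tucker system of the projection, for each possible active set. It shows that $\pi_U$ is locally a continuous selection of finitely many mappings with Lipschitz derivative.

## 3 Preliminary material

Let $\mathcal X$ be the space of functions $x\in L_\infty(D)$ with $\dot x\in L_\infty(D)$, normed by $\|x\|_\infty+\|\dot x\|_\infty$. As in [16], $\mathcal Z$ consists of all $z=(x,y,u,\xi,\eta)$ with $x,\xi\in\mathcal X$, $x(0,\cdot)=x_0$, $y,u,\eta\in L_\infty(D)$, and $u\in U$ a.e. With $s=(x,y,u)$, the derivative $H_s=(H_x,H_y,H_u)$ of the Hamiltonian is

$$H_s(t,p)=\xi(t,p)f_s(p,s(t,p))+L_s(p,s(t,p))+\int_P\eta(t,q)\,g_s(q,p,s(t,p))\,dq .$$

The necessary optimality conditions [16, Proposition 2] read $0\in F(z)$, where

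$$F(z)=\Big(f-\dot x,\ \int_Pg\,dq-y,\ \dot\xi+H_x,\ l_x(x(T,\cdot))-\xi(T,\cdot),\ H_y-\eta,\ H_u+N_U(u)\Big).$$

All components of $F$ are measured in $L_\infty$. Solutions of $0\in F(z)$ are called *extremals*.

**Standing assumptions.** The set $U$ is convex and compact. The functions $f,g,l,L$ have locally Lipschitz second derivatives, and $x_0$ has a Lipschitz derivative. An extremal $z^*$, continuous on $D$, is fixed.

**Definition 1** The mapping $F$ is *metrically regular* (MR) at $z^*$ for $0$ if there is $\kappa$ with $d(z,F^{-1}(\gamma))\le\kappa\,d(\gamma,F(z))$ for all $(z,\gamma)$ near $(z^*,0)$. It is *strongly metrically regular* (SMR) if, in addition, $F^{-1}$ has a single-valued localization around $(0,z^*)$. The same terms apply to other mappings and points.

We shall use an integral form of the optimality system. Introduce the unknowns $e=x(T,\cdot)$ and $\chi=H_x$. Put $v=(x,y,e,\xi,\eta,\chi,u)\in\mathbf R^d$ and $V=\mathbf R^{d-r}\times U$. On $L_\infty(D;\mathbf R^d)$ define

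$$\mathcal A(v)=\Big(x_0+\int_0^tf,\ \ \int_Pg,\ \ x_0+\int_0^Tf,\ \ l_x(e)+\int_t^T\chi,\ \ H_y,\ \ H_x,\ \ u-H_u\Big).$$

The optimality system becomes

$$0\in v-\mathcal A(v)+N_V(v).\tag{4}$$

The operator has the structure

$$\mathcal A(v)(t,p)=\int_P\Phi(p,q,v(t,p),v(t,q))\,dq+\int_0^T\Lambda(t,t')\Psi(p,v(t',p))\,dt'.\tag{5}$$

Here $\Phi$ and $\Psi$ have locally Lipschitz derivatives, and the terms without integrals are included in $\Phi$ after division by $\Pi$. The matrix $\Lambda$ is diagonal, each diagonal entry being $1_{t'<t}$, $1_{t'>t}$ or $1$.

Let $\pi$ be the projection onto $V$, applied pointwise, and let

$$G(w)=w-\mathcal A(\pi w)$$

be Robinson's normal map [15]. For $w=\mathcal A(v)+\gamma$ we have

$$\gamma\in v-\mathcal A(v)+N_V(v)\iff v=\pi w\ \text{ and }\ G(w)=\gamma .\tag{6}$$

Denote by $v^*$ and $w^*=\mathcal A(v^*)$ the continuous functions corresponding to $z^*$.

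**Lemma 2** *$F$ is MR (SMR) at $z^*$ if and only if $G$ is MR (SMR) at $w^*$.*

**Proof.** Both $0\in F(z)$ and (4) have the form $0=\mathcal E(a,u)$, $0\in H_u(a,u)+N_U(u)$, where $a$ collects the other unknowns and $\mathcal E$ is $C^1$. The derivative $\mathcal E_a$ is invertible. Indeed, after substitution the linearized equations reduce to a forward linear Volterra equation for $x$, followed by a backward one for $\xi$.

Thus $\gamma=\mathcal E(a,u)$ and $u$ are local $C^1$ coordinates. In them the mapping is $(\gamma,u)\mapsto(\gamma,j(\gamma,u)+N_U(u))$, and $j(0,u)$ is the same for the two systems. The function $j(\gamma,u)-j(0,u)-j_\gamma(0,u^*)\gamma$ has zero strict derivative at $(0,u^*)$, so it affects neither MR nor SMR [5, Sections 5E, 5F]. The term $j_\gamma(0,u^*)\gamma$ is removed by a linear automorphism of the image space. Hence each system is MR (SMR) exactly when $j(0,\cdot)+N_U$ is.

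Finally, (6) is a locally bi-Lipschitz correspondence of graphs which preserves $\gamma$. It therefore preserves the Aubin property and the local single-valuedness of the inverses. Q.E.D.

## 4 Numerical procedure

### 4.1 Discretization of problem (1)–(3)

Let $h=T/N$ and $\tau=\Pi/M$. Let $p_i=i\tau$, $i=0,\dots,M$, and let $\tau_i$ be the trapezoidal weights. Fix a Runge–Kutta scheme $(a_{\mu\nu},b_\mu)$ with

$$b_\mu>0,\qquad \sum_\mu b_\mu=1,\qquad c_\mu:=\sum_\nu a_{\mu\nu}\in[0,1].$$

For second order accuracy we shall require (cf. [3, 9])

$$\sum_\nu b_\nu a_{\nu\mu}=b_\mu(1-c_\mu)\quad\text{for all }\mu.\tag{7}$$

Summing (7) gives $\sum b_\mu c_\mu=1/2$. Heun's scheme, the implicit midpoint rule and the classical fourth order scheme satisfy (7).

The time nodes are indexed by $\alpha=(k,\mu)$, $k=0,\dots,N-1$, with $t_\alpha=(k+c_\mu)h$ and weights $h_\alpha=hb_\mu$. For $\beta=(k',\nu)$ let $\lambda_{\alpha\beta}$ be $1$, $a_{\mu\nu}/b_\nu$ or $0$ according as $k'<k$, $k'=k$ or $k'>k$. In terms of the stage values, the discrete problem is

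$$\min\Big\{\sum_i\tau_i\,l(e_i)+\sum_{\alpha,i}h_\alpha\tau_i\,L(p_i,s_{\alpha i})\Big\},\qquad u_{\alpha i}\in U,$$

subject to

$$x_{\alpha i}=x_0(p_i)+\sum_\beta h_\beta\lambda_{\alpha\beta}f(p_i,s_{\beta i}),\qquad e_i=x_0(p_i)+\sum_\beta h_\beta f(p_i,s_{\beta i}),$$

$$y_{\alpha i}=\sum_j\tau_j\,g(p_i,p_j,x_{\alpha j},u_{\alpha j}).$$

Regard the slopes $f(p_i,s_{\alpha i})$ as additional unknowns. Attach multipliers $h_\alpha\tau_i\xi_{\alpha i}$ to their defining equations and $h_\alpha\tau_i\eta_{\alpha i}$ to the equations for $y$. Differentiating the Lagrangian with respect to the slopes gives the transformed adjoint equation of [9],

$$\xi_{\alpha i}=l_x(e_i)+\sum_\beta h_\beta\lambda_{\beta\alpha}\chi_{\beta i},$$

where $\chi$ is $H_x$ evaluated by the trapezoidal rule. The other Kuhn–Tucker conditions are $\eta=H_y$ and $0\in H_u+N_U(u)$, evaluated in the same way. The discrete optimality system is thus the case $\tilde\gamma=0$ of

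$$\tilde\gamma\in v-\tilde{\mathcal A}(v)+N_V(v),\tag{8}$$

$$\tilde{\mathcal A}(v)_{\alpha i}=\sum_j\tau_j\Phi(p_i,p_j,v_{\alpha i},v_{\alpha j})+\sum_\beta h_\beta\Lambda_{\alpha\beta}\Psi(p_i,v_{\beta i}).$$

The matrix $\Lambda_{\alpha\beta}$ is obtained from $\Lambda$ by replacing $1_{t'<t}$ with $\lambda_{\alpha\beta}$ and $1_{t'>t}$ with $\lambda_{\beta\alpha}$.

An optimization method, for example gradient projection, returns some $\tilde v$ satisfying (8) with a computable residual $\tilde\gamma$. We put $\tilde\rho=\|\tilde\gamma\|$. Unmarked norms are maximum or $L_\infty$ norms.

### 4.2 Values between the nodes

Piecewise linear interpolation loses an order at the corners of the control. We use instead the idea of Nyström interpolation for integral equations.

Given $(t,p)\in D$ with $t\in[kh,(k+1)h)$ (the last step is closed), add a time node $t_{\alpha_0}=t$ to step $k$ and a parameter node $p_{i_0}=p$. Give both weight zero. For the old nodes $\beta$ of step $k$ set $\lambda_{\alpha_0\beta}=1-\lambda_{\beta\alpha_0}=t/h-k$, and set $\lambda_{\alpha_0\alpha_0}=0$.

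On this *enlarged mesh* the old relations in (8) are unchanged. Keep $\tilde v$ at the old nodes, solve the new relations with zero residual, and put $\hat v(t,p)=v_{\alpha_0i_0}$. Theorem 1 shows that the new relations have exactly one solution near $v^*$, and this is the one we take. Let $\hat u$ be the control component of $\hat v$. Let $\hat z\in\mathcal Z$ consist of $\hat u$ and the corresponding solutions of the state and adjoint equations.

## 5 Error analysis

Below, a mesh may be original or enlarged. We write $\tilde G(w)=w-\tilde{\mathcal A}(\pi w)$, and denote by $\bar w$ and $\bar v$ the nodal values of $w^*$ and $v^*$. Constants $C$ do not depend on the mesh.

### 5.1 Stability

Let $\mathcal M$ be a continuous mapping between Banach spaces, and let $\mathbf B(w^0,\varepsilon)$ be an open ball.

- $\mathcal M$ is *$(\kappa,\varepsilon)$-open* at $w^0$ if, whenever $\|w-w^0\|+\kappa\|\gamma\|<\varepsilon$, there is $w'$ with $\|w'-w\|\le\kappa\|\gamma\|$ and $\mathcal M(w')=\mathcal M(w)+\gamma$.
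- $\mathcal M$ is *$(\kappa,\varepsilon)$-injective* at $w^0$ if $\|w-w'\|\le\kappa\|\mathcal M(w)-\mathcal M(w')\|$ on $\mathbf B(w^0,\varepsilon)$.

MR is equivalent to the first property for some $\kappa,\varepsilon$, and SMR to both [5]. If the equation in the first property can only be solved up to an error $\|\gamma\|/2$, successive correction of the errors (the Graves iteration) shows that $\mathcal M$ is $(2\kappa,\varepsilon)$-open. In particular, each property survives, with $2\kappa$ in place of $\kappa$, the addition of a mapping with Lipschitz constant at most $1/(2\kappa)$ on the ball.

**Proposition 1**

*(a) If $F$ is SMR at $z^*$, there are $\kappa,\varepsilon>0$ such that $\tilde G$ is $(\kappa,\varepsilon)$-open and $(\kappa,\varepsilon)$-injective at $\bar w$ for every mesh with $h+\tau$ sufficiently small.*

*(b) If $U$ is $C^2$-cone reducible and $F$ is MR at $z^*$, then $F$ is SMR at $z^*$.*

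**Proof.** By (5), the derivative $A=\mathcal A'(v^*)$ has the form

$$(Av)(t,p)=R(t,p)v(t,p)+\int_PW(t,p,q)v(t,q)\,dq+\int_0^T\Lambda(t,t')B(t',p)v(t',p)\,dt',\tag{9}$$

with continuous matrix functions $R,W,B$.

Divide each time step into intervals $I_\alpha$ of length $h_\alpha$, one for each of its nodes. Divide $P$ into intervals $P_i\ni p_i$ of length $\tau_i$. For a node of weight zero, cut a piece of positive length from the end of an interval in the same time step, or of the interval $P_i$ containing that node. We identify mesh functions with functions constant on the cells $I_\alpha\times P_i$.

Let $\bar A$ be the operator on $L_\infty(D)$ obtained from (9) by replacing $R,W,B$ with their nodal values and $\Lambda$ with $\Lambda_{\alpha\beta}$. The functions $R,W,B$ are uniformly continuous, and $\Lambda$ is changed, by a bounded amount, only when $t$ and $t'$ lie in the same step. Hence $\|\bar A-A\|\to0$ as $h+\tau\to0$. Moreover, $\bar A$ maps mesh functions to mesh functions, and on them $\|\bar A-\tilde{\mathcal A}'(\bar v)\|\to0$.

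Put $\bar G(w)=w-\bar A\pi w$. Since $\pi$ is nonexpansive, for $\varepsilon\le1$ we get

$$\operatorname{Lip}\big(\bar G-G;\mathbf B(w^*,\varepsilon)\big)+\operatorname{Lip}\big(\tilde G-\bar G;\mathbf B(\bar w,\varepsilon)\big)\le C\varepsilon+o(1),\tag{10}$$

where the second ball is taken in the space of mesh functions.

In both cases (a) and (b), $G$ is $(\kappa,\varepsilon)$-open at $w^*$ for some $\kappa,\varepsilon$ by Lemma 2. Decrease $\varepsilon$ and take the mesh so fine that (10) is at most $1/(4\kappa)$ and $\|\bar w-w^*\|<\varepsilon/2$. Then $\bar G$ is $(2\kappa,\varepsilon/2)$-open at $\bar w$ in $L_\infty(D)$.

(a) We may choose $\kappa,\varepsilon$ so that $G$ is also $(\kappa,\varepsilon)$-injective. Then $\bar G$ is $(2\kappa,\varepsilon/2)$-injective at $\bar w$. Let $w,\gamma$ be mesh functions with $\|w-\bar w\|+2\kappa\|\gamma\|<\varepsilon/2$, and let $w'\in L_\infty(D)$ be given by openness.

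Consider the transformations $(t,p)\mapsto(\varphi_1(t),\varphi_2(p))$, where $\varphi_1$ shifts each $I_\alpha$ cyclically and $\varphi_2$ shifts each $P_i$ cyclically. Composition with such a transformation is an isometry of $L_\infty(D)$ that fixes every mesh function and commutes with $\bar G$. By injectivity it fixes $w'$. Averaging over the shifts shows that $w'$ is constant on each cell.

Thus the restriction of $\bar G$ to mesh functions is $(2\kappa,\varepsilon/2)$-open and injective at $\bar w$. By (10), so is $\tilde G$, with $4\kappa$ in place of $2\kappa$.

(b) Take original meshes with $M=N$. Choose one random point in each $I_\alpha$ and one in each $P_i$, uniformly and independently. For $v\in L_\infty(D)$ let $Sv$ be the mesh function formed by the values of $v$ at the pairs of chosen points.

At each node, every component of $S\bar Av-\bar ASv$ is the sum of two quadrature errors, one in each variable. Conditionally on the points chosen in the other variable, each error is a sum of at most $CN$ independent centered terms, bounded by $C\|v\|/N$. Hoeffding's inequality [11] and a union bound give, for every $\theta>0$,

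$$\mathbf P\big(\|S\bar Av-\bar ASv\|>\theta\|v\|\big)\le CN^2e^{-\theta^2N/C}.\tag{11}$$

Also, with $v=\pi w'-\pi w$,

$$\bar G(Sw')-\bar G(Sw)=S\big(\bar G(w')-\bar G(w)\big)+S\bar Av-\bar ASv.\tag{12}$$

Let $w,\gamma$ be mesh functions as in (a), and let $w'$ be given by openness. Apply (11) with $\theta=1/(4\kappa)$. For large $N$, independently of $w$ and $\gamma$, some sample satisfies

$$\|Sw'-w\|\le2\kappa\|\gamma\|,\qquad\|\bar G(Sw')-\bar G(w)-\gamma\|\le\|\gamma\|/2 .$$

So the restriction of $\bar G$ to mesh functions is $(4\kappa,\varepsilon/2)$-open at $\bar w$.

This restriction is the normal map of an affine variational inequality over a finite power of $V$. By Theorem A and the analogue of (6), it is a local homeomorphism on $\mathbf B(\bar w,\varepsilon/2)$. By openness, its local inverses are $4\kappa$-Lipschitz.

We obtain a uniform radius of injectivity by John's argument [12]. The local inverse at $\bar w$ can be continued along every radius of $\mathbf B(\bar G(\bar w),\varepsilon/(8\kappa))$, because the lifted paths have length less than $\varepsilon/2$. This gives a continuous right inverse $\Upsilon$ on that ball, which is locally, hence globally, $4\kappa$-Lipschitz. Put $\varepsilon'=\varepsilon/(8\kappa(2+\|A\|))$. For large $N$, the set of $w\in\mathbf B(\bar w,\varepsilon')$ with $\Upsilon(\bar G(w))=w$ is nonempty, open and relatively closed. Hence the restriction is $(4\kappa,\varepsilon')$-injective at $\bar w$.

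Now fix $w,w'\in\mathbf B(w^*,\varepsilon'/2)$ in $L_\infty(D)$. The set where $|w-w'|\ge\frac12\|w-w'\|$ occupies a positive fraction of $D$, hence at least the same fraction of some cell. So $\|Sw-Sw'\|\ge\frac12\|w-w'\|$ with a probability bounded away from zero, uniformly in $N$. For large $N$, both $Sw$ and $Sw'$ lie in $\mathbf B(\bar w,\varepsilon')$ almost surely. By (11) and (12), for every $\theta>0$ and all large $N$,

$$\tfrac12\|w-w'\|\le4\kappa\big(\|\bar G(w)-\bar G(w')\|+\theta\|w-w'\|\big).$$

Letting $N\to\infty$ and then $\theta\to0$, we find that $w\mapsto w-A\pi w$ is $(8\kappa,\varepsilon'/2)$-injective at $w^*$. Therefore $G$ is injective, with constant $16\kappa$, on a smaller ball. Lemma 2 completes the proof. Q.E.D.

### 5.2 Regularity of the extremal

The inverse function theorem for DC mappings fails in infinite dimensions [8], so it cannot be applied to $G$. We apply it pointwise and use compactness of the integral terms along coordinate lines. The splitting of subgradients into finitely many classes in Step 5 adapts an idea from the finite-dimensional theory in [17].

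**Proposition 2** *If $F$ is SMR at $z^*$, then $w^*$ and $v^*$ are Lipschitz on $D$. If, in addition, $\pi_U$ is DC, then the derivatives of $v^*(\cdot,p)$ and $v^*(t,\cdot)$ have bounded variation, uniformly in $p\in P$ and $t\in[0,T]$.*

**Proof.** By Lemma 2 and linearization, $w\mapsto w-A\pi w$ is $(\kappa,\varepsilon)$-injective at $w^*$ for some $\kappa,\varepsilon$.

Let $\sigma$ be either of the variables $t,p$, and let $\omega\in\Omega$ be the other. Denote by $w_\sigma,v_\sigma\in C(\Omega)$ the restrictions of $w^*,v^*$ to the line with coordinate $\sigma$. By compactness, it suffices to prove the claims on a short closed interval $I$ which is a relative neighborhood of an arbitrary point $\bar\sigma$.

*Step 1: localization.* Write $R=R(\omega)$ for the matrix in (9) on the line $\sigma=\bar\sigma$. Let $K$ be the integral term of (9) that acts along this line. Its kernel is bounded, so $K$ maps $L_1(\Omega)$ boundedly to $L_\infty(\Omega)$. It is compact on $L_1(\Omega)$, being a norm limit of operators with step kernels.

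For $w,w'\in L_\infty(\Omega)$ at distance less than $\varepsilon$ from $w_{\bar\sigma}$ we have

$$\|w-w'\|\le\kappa\|w-w'-(R+K)(\pi w-\pi w')\|.\tag{13}$$

To see this, apply injectivity to the functions equal to $w(\omega)$, respectively $w'(\omega)$, on a thin strip around the line, and equal to $w^*$ elsewhere. As the width tends to zero, the integral across the strip tends to zero uniformly. The coefficients on the strip converge uniformly to those on the line. This gives (13).

The same localization applied to (13) yields, for every $\omega$ and all vectors $w,w'\in\mathbf B(w_{\bar\sigma}(\omega),\varepsilon)\subset\mathbf R^d$,

$$|w-w'|\le\kappa\,|w-w'-R(\omega)(\pi w-\pi w')|.\tag{14}$$

*Step 2: Lipschitz continuity.* We have $w_\sigma=\mathcal B(\sigma,v_\sigma)$, where for $\sigma=p$ and $\sigma=t$, respectively,

$$\mathcal B(p,v)(t)=\int_P\Phi(p,q,v(t),v^*(t,q))\,dq+\int_0^T\Lambda(t,t')\Psi(p,v(t'))\,dt',$$

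$$\mathcal B(t,v)(p)=\int_P\Phi(p,q,v(p),v(q))\,dq+\int_0^T\Lambda(t,t')\Psi(p,v^*(t',p))\,dt'.$$

In both cases $\mathcal B$ is Lipschitz in $\sigma$. For any $\theta\in(0,1)$, if $I$ is short and $v,v'$ are uniformly close to $v_{\bar\sigma}$, then pointwise on $\Omega$

$$|\mathcal B(\sigma,v)-\mathcal B(\sigma,v')-(R+K)(v-v')|\le\theta\big(|v-v'|+\|v-v'\|_1\big).\tag{15}$$

The constants $C,C_1,C_2$ below do not depend on $\theta$. We take $\theta$ small and shorten $I$ accordingly.

By (13) and (15),

$$\|w_\sigma-w_{\sigma'}\|\le C|\sigma-\sigma'|+C\theta\|w_\sigma-w_{\sigma'}\|.$$

Hence $w^*$ and $v^*=\pi w^*$ are Lipschitz. It follows that, in both cases, $\mathcal B$ has a Lipschitz derivative in $(\sigma,v)$ on bounded sets.

*Step 3: the pointwise inverse.* From now on $\pi_U$ is DC. Put

$$\bar\zeta=w_{\bar\sigma}-Rv_{\bar\sigma},\qquad\zeta_\sigma=w_\sigma-Rv_\sigma-\bar\zeta .$$

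The finite-dimensional mapping $(\mathsf R,w)\mapsto(\mathsf R,w-\mathsf R\pi w)$ is DC. By (14), it is bi-Lipschitz near each point $(R(\omega),w_{\bar\sigma}(\omega))$. By invariance of domain and the facts in Section 2, it has there a DC inverse defined on an open set. Finitely many such inverses suffice for all $\omega\in\Omega$.

Consequently, for $\zeta$ in a ball around $0$ independent of $\omega$, the equation

$$w-R(\omega)\pi w=\bar\zeta(\omega)+\zeta$$

has a unique solution $w=\Xi_\omega(\zeta)$ in $\mathbf B(w_{\bar\sigma}(\omega),\varepsilon)$. The mappings $\Xi_\omega$ and $\Theta_\omega=\pi\circ\Xi_\omega$ are $\kappa$-Lipschitz, and $w_\sigma=\Xi(\zeta_\sigma)$ pointwise for $\sigma\in I$.

Add up the convex functions in DC representations of the components of $\Theta_\omega$, decreasing the ball if necessary. This gives convex functions $\phi_\omega$ on $\mathbf R^d$, uniformly Lipschitz and piecewise continuous in $\omega$, with the following property. For $\zeta^0,\zeta^1$ in the ball and $\zeta=(1-\lambda)\zeta^0+\lambda\zeta^1$, $\lambda\in[0,1]$,

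$$|(1-\lambda)\Theta_\omega(\zeta^0)+\lambda\Theta_\omega(\zeta^1)-\Theta_\omega(\zeta)|\le(1-\lambda)\phi_\omega(\zeta^0)+\lambda\phi_\omega(\zeta^1)-\phi_\omega(\zeta).\tag{16}$$

*Step 4: second differences.* Consider a triple $\sigma_0<\sigma<\sigma_1$ in $I$, with $\sigma=(1-\lambda)\sigma_0+\lambda\sigma_1$. For any function $\psi$ on $I$ write

$$\delta\psi=(1-\lambda)\psi(\sigma_0)+\lambda\psi(\sigma_1)-\psi(\sigma).$$

Put

$$Q=\delta[\sigma^2]=\lambda(1-\lambda)(\sigma_1-\sigma_0)^2,\qquad E=\|\delta v\|_1 .$$

By Step 2, $\delta w=\mathcal B(\sigma,v_\sigma+\delta v)-\mathcal B(\sigma,v_\sigma)+O(Q)$. Hence (15) gives, pointwise,

$$|\delta\zeta-K\delta v|\le\theta(|\delta v|+E)+CQ.\tag{17}$$

Let $\Gamma(\omega)\ge0$ be the right-hand side of (16) for $\zeta^0=\zeta_{\sigma_0}(\omega)$ and $\zeta^1=\zeta_{\sigma_1}(\omega)$. Then

$$|v_\sigma+\delta v-\Theta(\zeta_\sigma+\delta\zeta)|\le\Gamma.\tag{18}$$

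Define $w'=\Xi(\zeta_\sigma+K\delta v)$ and $v'=\pi w'$. By (18),

$$|v_\sigma+\delta v-v'|\le\Gamma+\kappa|\delta\zeta-K\delta v|.$$

On the other hand,

$$w'-w_\sigma-(R+K)(v'-v_\sigma)=K(v_\sigma+\delta v-v'),$$

so (13) gives $\|v'-v_\sigma\|\le C\|v_\sigma+\delta v-v'\|_1$. Together with (17), these estimates yield $E\le C(\|\Gamma\|_1+\theta E+Q)$. For small $\theta$ we conclude that

$$E+Q\le C_1(\|\Gamma\|_1+Q).\tag{19}$$

*Step 5: a convex majorant.* The functional $\mathcal C(\zeta)=\int_\Omega\phi_\omega(\zeta(\omega))\,d\omega$ is convex and Lipschitz on $L_1(\Omega)$. Choose $\ell_\sigma\in\partial\mathcal C(\zeta_\sigma)$. These subgradients are bounded in $L_\infty(\Omega)$, and the adjoint $K^*$ is compact on that space. So there are finitely many of them, denoted $\ell^i$, such that the sets

$$T_i=\{\sigma\in I:\ \|K^*(\ell_\sigma-\ell^i)\|\le\theta\}$$

cover $I$.

Let the middle point of the triple lie in $T_i$. The subgradient inequality and (17) give

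$$\|\Gamma\|_1\le\delta[\mathcal C(\zeta)]-\langle\ell_\sigma,\delta\zeta\rangle\le\delta\big[\mathcal C(\zeta)-\langle\ell^i,\zeta\rangle\big]+C_2(\theta E+Q).$$

Introduce the Lipschitz functions

$$\psi_i(\sigma)=\mathcal C(\zeta_\sigma)-\langle\ell^i,\zeta_\sigma\rangle+(C_2+1)\sigma^2 .$$

If $C_1C_2\theta\le1/2$, then (19) implies

$$E+Q\le2C_1\,\delta\psi_i\qquad\text{whenever }\sigma\in T_i.\tag{20}$$

For such triples and every $j$, (17) and (20) give

$$|\delta\psi_j-\delta\psi_i|\le C\|\delta\zeta\|_1\le C'\delta\psi_i$$

with a constant $C'$. Thus $\delta\psi_i\ge0$ and $\delta(\psi_j+C'\psi_i)\ge0$ for all triples with middle point in $T_i$. This means that $\psi_i$ and $\psi_j+C'\psi_i$ coincide on $T_i$ with their convex envelopes on $I$, which are Lipschitz.

So $\psi_j$ is a continuous selection of finitely many differences of convex Lipschitz functions. By Lemma 1 it is itself such a difference. Let $\psi$ be $2C_1$ times the sum of the convex minuends of all the $\psi_j$. Then $\psi$ is Lipschitz, and (20) gives $E+Q\le\delta\psi$ for every triple in $I$.

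*Step 6: return to a fixed $\omega$.* By (17) and Step 5,

$$|\delta\zeta(\omega)|\le\theta|\delta v(\omega)|+C\delta\psi .$$

By (18) and the Lipschitz continuity of $\Theta_\omega$ and $\phi_\omega$,

$$|\delta v(\omega)|\le\delta[\phi_\omega(\zeta(\omega))]+C|\delta\zeta(\omega)|.$$

For small $\theta$ we obtain $|\delta v(\omega)|\le\delta\psi^\omega$, where $\psi^\omega(\sigma)=2\phi_\omega(\zeta_\sigma(\omega))+C\psi(\sigma)$. Hence $\psi^\omega$ is convex, and so is its sum with any component of $\sigma\mapsto v_\sigma(\omega)$. These convex functions are Lipschitz uniformly in $\omega$, so their derivatives have uniformly bounded variation. The same then holds for the derivative of $\sigma\mapsto v_\sigma(\omega)$. Q.E.D.

### 5.3 The error estimate

**Theorem 1** *Let the standing assumptions hold, and let the scheme be as in Section 4. Suppose that*

- *$F$ is SMR at $z^*$, or*
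- *$F$ is MR at $z^*$ and $U$ is $C^2$-cone reducible.*

*Put $\Delta=h^2+\tau^2$ if $\pi_U$ is DC and (7) holds, and $\Delta=h+\tau$ otherwise. Then there are $C,\varepsilon_0,\varepsilon_1>0$ such that the following claims hold whenever $h+\tau\le\varepsilon_1$ and $\tilde\rho=\|\tilde\gamma\|\le\varepsilon_1$.*

*(i) Inclusion (8) has exactly one solution $\tilde v$ with $\|\tilde v-\bar v\|\le\varepsilon_0$. It depends on $\tilde\gamma$ with Lipschitz constant $C$. The same is true on every enlarged mesh.*

*(ii) The states, adjoint variables and controls satisfy*

$$\max_{\alpha,i}|\tilde v_{\alpha i}-v^*(t_\alpha,p_i)|\le C(\Delta+\tilde\rho).$$

*(iii) The functions $\hat v$ and $\hat z$ of Section 4.2 are well defined, and*

$$\sup_D|\hat v-v^*|+\|\hat z-z^*\|_{\mathcal Z}\le C(\Delta+\tilde\rho).$$

*In particular, for the sets (a) and (b) of Section 2 and schemes satisfying (7), MR implies the bound $C(h^2+\tau^2+\tilde\rho)$.*

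**Proof.** By Proposition 1(b), $F$ is SMR in both cases. We first show that

$$\|\tilde G(\bar w)\|\le C\Delta.\tag{21}$$

The value of $\tilde G(\bar w)$ at a node is $\mathcal A(v^*)(t_\alpha,p_i)-\tilde{\mathcal A}(\bar v)_{\alpha i}$. It consists of quadrature errors for the functions

$$q\mapsto\Phi(p_i,q,v^*(t_\alpha,p_i),v^*(t_\alpha,q)),\qquad t'\mapsto\Psi(p_i,v^*(t',p_i)).$$

By Proposition 2 these functions are uniformly Lipschitz. This proves (21) for $\Delta=h+\tau$.

Let $\pi_U$ be DC and let (7) hold. By Proposition 2 and the chain rule, the derivatives of these functions have uniformly bounded variation. On a complete time step the quadrature has nonnegative weights and is exact for affine functions. Its error is therefore at most $Ch^2$ times the variation of the derivative inside that step. These errors sum to $O(h^2)$. The trapezoidal rule contributes $O(\tau^2)$ in the same way.

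There remains the step containing $t_\alpha$ in the integrals over $[0,t_\alpha]$ and $[t_\alpha,T]$. The weights there are $O(h)$, and their sums are $t_\alpha-kh$ and $(k+1)h-t_\alpha$, respectively. This follows from the definition of $c_\mu$ and from (7), or from Section 4.2 for an added node. For a Lipschitz integrand the error on this single step is $O(h^2)$. This proves (21).

Let $\kappa,\varepsilon$ be as in Proposition 1(a). For small $\varepsilon_1$, openness and (21) give $\tilde w$ with

$$\tilde G(\tilde w)=\tilde\gamma,\qquad\|\tilde w-\bar w\|\le\kappa(\tilde\rho+C\Delta)<\varepsilon/2 .$$

Then $\tilde v=\pi\tilde w$ solves (8) and satisfies (ii).

Conversely, let $v$ solve (8) with $\|v-\bar v\|\le\varepsilon_0$, and put $w=\tilde{\mathcal A}(v)+\tilde\gamma$. Then $v=\pi w$, $\tilde G(w)=\tilde\gamma$, and

$$\|w-\bar w\|\le C(\varepsilon_0+\Delta)+\tilde\rho .$$

Choose first $\varepsilon_0$ and then $\varepsilon_1$ so that this is less than $\varepsilon$ and the bound in (ii) is at most $\varepsilon_0$. Injectivity gives $w=\tilde w$, as well as the Lipschitz dependence on $\tilde\gamma$. This proves (i) and (ii) on original and enlarged meshes.

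For (iii), extend $\tilde\gamma$ by zero to the enlarged mesh for $(t,p)$. The solution given by (i) satisfies the old relations, so it equals $\tilde v$ at the old nodes. Hence $\hat v(t,p)$ is well defined, and (ii) bounds $|\hat v(t,p)-v^*(t,p)|$.

While $t$ stays in one step, $\tilde G$ and $\bar w$ depend continuously on $(t,p)$. By injectivity so does $\hat v$, which is therefore measurable. Finally, the invertibility of $\mathcal E_a$ in the proof of Lemma 2 shows that the state and adjoint variables exist for controls near $u^*$ in $L_\infty$. It also shows that they depend Lipschitz continuously on the control in the norm of $\mathcal Z$. Q.E.D.

## 6 Extension to semialgebraic control sets

This section verifies that $\pi_U$ is DC for every semialgebraic $U$. The lemma below serves only this purpose, and we claim no novelty for it. The letters $x$ and $n$ are now unrelated to the control problem. We use $C^k$ cell decompositions [7] and a variant of the decomposition of Kurdyka and Parusiński [13].

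**Lemma 3** *Consider a semialgebraic family of uniformly Lipschitz functions, defined on subsets of a fixed ball in $\mathbf R^n$. Each member is the restriction of a difference of two convex $C$-Lipschitz functions on $\mathbf R^n$, with $C$ common to the family.*

**Proof.** *A decomposition.* Constants $C_n$ depend only on $n$. A set is *quasiconvex* if any two of its points can be joined within it by a path of length at most $C_n$ times their distance. A *band* is a semialgebraic set which in some orthonormal coordinates has the form

$$\{(x',x_n):\ x'\in O',\ a(x')<x_n<b(x')\},$$

where $O'$ is open and quasiconvex, and $a<b$ are $C^1$ with gradients bounded by $C_n$. A band is quasiconvex: move along a graph $(1-\lambda)a+\lambda b$, then vertically.

Let $O$ be a bounded open semialgebraic set and $Q$ a semialgebraic field of symmetric matrices on $O$. We claim that $O$ contains finitely many bands, with dense union, on each of which either $Q=0$, or $Q_{nn}$ has constant nonzero sign and $|Q|\le C_n|Q_{nn}|$.

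This is clear for $n=1$, and we use induction. By compactness, there are $\varepsilon>0$ and a finite set of unit vectors with the following property. For any $2n$ unit vectors $\nu_j$ and any symmetric $Q^0$ of norm one, some $e$ in this set satisfies

$$|\nu_j\cdot e|>2\varepsilon\ \text{ for all }j,\qquad|Q^0e\cdot e|>2\varepsilon .$$

Decompose $O$ into $C^1$ cells on each of which either $Q=0$, or $Q/|Q|$ is within $\varepsilon$ of some such $Q^0$. An open cell $Z$ is given by inequalities

$$a_k(x_1,\dots,x_{k-1})<x_k<b_k(x_1,\dots,x_{k-1}),\qquad k=1,\dots,n.$$

Its boundary therefore lies in $2n$ hypersurfaces. By refining the bases successively, in decreasing dimension, we arrange that the normal to each hypersurface stays within $\varepsilon$ of a unit vector $\nu_j$.

Take the corresponding $e$ as the last coordinate direction, and decompose again, compatibly with $Z$ and these hypersurfaces. Over each open base cell, $Z$ is a finite union of sets $\{a<x_n<b\}$ whose top and bottom each lie in one of the hypersurfaces. Hence $|\nabla a|,|\nabla b|\le1/\varepsilon$. The induction hypothesis, with $Q=0$, splits the bases into quasiconvex pieces up to a nowhere dense set. This proves the claim.

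Only cell decompositions and choices from finite lists were used. For a semialgebraic family, the construction therefore gives finitely many semialgebraic families of bands.

*Proof of the lemma.* We use induction on $n$, the case $n=0$ being trivial. Scale the family to be $1$-Lipschitz, and extend each member $\varphi$ to $\mathbf R^n$ by $\inf_y[\varphi(y)+|x-y|]$. Apply the claim to $Q=\nabla^2\varphi$ on the open dense part of the ball where $\varphi$ is $C^2$.

On a band with $Q=0$ the function $\varphi$ is affine. On any other band we may assume $\partial_n^2\varphi>0$, changing the sign of $\varphi$ if necessary. For $\theta\in[-1,1]$ put

$$a_\theta(x')=\sup\big(\{a(x')\}\cup\{x_n\in(a(x'),b(x')):\ \partial_n\varphi(x',x_n)\le\theta\}\big).$$

Since $\partial_n\varphi$ is continuous and strictly increasing in $x_n$, the function $a_\theta$ is continuous. Where $a<a_\theta<b$, the implicit function theorem gives $|\nabla a_\theta|\le C_n$. Elsewhere $a_\theta$ equals $a$ or $b$. Each segment in $O'$ splits into finitely many pieces of these three types. By quasiconvexity, the functions $a_\theta$ are therefore uniformly Lipschitz on $O'$.

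Integrating $\partial_n\varphi=-1+\int_{-1}^1 1_{\{\partial_n\varphi>\theta\}}\,d\theta$ in $x_n$ gives, on the band,

$$\varphi(x)=\varphi(x',a(x'))-x_n+a(x')+\int_{-1}^1\big(x_n-a_\theta(x')\big)^+d\theta .$$

The induction hypothesis applies to the families $a$, $\varphi(\cdot,a(\cdot))$ and $a_\theta$, with $\theta$ as an additional parameter. If $a_\theta=\phi_1-\phi_2$, then

$$(x_n-a_\theta)^+=\max(x_n+\phi_2,\phi_1)-\phi_1 .$$

So the Riemann sums of the integral are differences of convex functions with a common Lipschitz constant. They converge, because the integrand is monotone in $\theta$. By the Arzelà–Ascoli theorem, $\varphi$ coincides on the band, and hence on its closure, with such a difference.

The closures of the bands cover the ball, and their number is bounded over the family. Lemma 1 gives the required representation on the ball. The infimum formula above, with the appropriate Lipschitz constant, extends both convex functions to $\mathbf R^n$. Q.E.D.

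The projection onto a closed convex semialgebraic set is semialgebraic and nonexpansive, hence DC by Lemma 3. This gives the following consequence.

**Corollary 1** *Let the standing assumptions and (7) hold, let $U$ be semialgebraic, and let $F$ be SMR at $z^*$. Then Theorem 1 holds with $\Delta=h^2+\tau^2$.*

## 7 Final discussions

The order in Theorem 1 cannot be improved for Heun's scheme with the trapezoidal rule. Take $f=x$, $x_0=1$, $g=q^2$, $L=u^2$, $l=0$ and $U=[-1,1]$. The optimality system is SMR, and the errors in $x$ and $y$ have exact orders $h^2$ and $\tau^2$.

Deleting the variable $p$ from the proofs gives the same theorem for ODE problems. For the schemes and control sets treated here, it replaces both the coercivity and the bounded variation hypotheses of [3]. Regularity does not imply coercivity. For $f=g=l=0$, $L=-u^2$ and $U=[-1,1]$, the system is SMR at the optimal control $u^*=1$, although the second variation is negative definite.

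Some limits remain. The result is local, and it does not assert that a given optimization method reaches the neighborhood of $z^*$. Discontinuous controls are not covered, as is also the case in [16]. If $\pi_U$ is not DC, we obtain under SMR existence, uniqueness and stability, but only first order accuracy.

Finally, Theorem A fails for some semialgebraic convex sets that are not $C^2$-cone reducible [14]. For sets without cone reducibility we need SMR. Whether MR alone gives second order accuracy in that case is not settled here, and the first order estimate of [16] remains the available one.
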